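# A Short Proof of the Construction Criteria for Invariant Causal Set Covering Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant Causal Set Covering Machines rest on a theorem of Godon et al. (2023): a conjunction whose leaves all make the label independent of the environment uses every causal parent of the label and none of its children. In this work, we prove the theorem in a few lines by treating the leaf itself as a random variable. The proof makes a single use of the faithfulness assumption, in the form given by those authors, which covers arbitrary random variables. This form matters: we show that the theorem is false if faithfulness is assumed only for the vertices of the causal graph. We also prove directly that, for non-degenerate models, the theorem holds generically with no faithfulness assumption.

## 1 Introduction

A classifier made of a few rules invites its user to read those rules as an explanation. A geneticist, for example, may want to treat the mutations in a learned conjunction as candidate causes of a disease. Accuracy alone does not justify this, since an effect of the disease can predict it as well as a cause.

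Godon et al. (2023) address this problem with data from several environments. Their main result (their Theorem 3.1) gives one independence criterion per leaf of a conjunction, and states that these criteria together certify its features. Their proof enlarges the causal graph with one vertex per rule, derives a dependence given all the rules, and transfers that dependence to a leaf by a case analysis. We show that this detour can be avoided.

**Contributions:**

1. We give a short proof of the theorem under its stated assumptions, for arbitrary feature spaces and arbitrary, possibly noisy, rules (Section 3).
2. We show that both conclusions can fail under the usual, weaker form of faithfulness. The same example shows that the transfer step of the original proof is invalid (Section 4.1).
3. We prove a generic version of the theorem without faithfulness (Section 4.2). This justifies the one instance of the assumption that the short proof uses.

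## 2 Background and Related Work

### 2.1 Problem setting

We adopt the setting of Godon et al. (2023). The features $\mathbf X$, the label $Y\in\{0,1\}$ and the environment $E$ have a joint distribution $P$ that factorizes over a directed acyclic graph $G$, in which $E$ has no parents. The features are divided into the parents $\mathbf X_A$ of $Y$, its children $\mathbf X_C$, and the rest, $\mathbf X_B$. We write $\perp_P$ for conditional independence and $\perp_G$ for d-separation.

**Assumption 2.1.** (Markov) For arbitrary random variables $U,V,W$, if $U\perp_G V\mid W$ then $U\perp_P V\mid W$.

**Assumption 2.2.** (Faithfulness) For arbitrary random variables $U,V,W$, if $U\perp_P V\mid W$ then $U\perp_G V\mid W$.

**Assumption 2.3.** (Environments) $E$ is a parent of the features and not of $Y$. One equation $Y:=f(\mathbf X_A,\epsilon)$ governs all environments.

**Assumption 2.4.** (Functional form) $f=g(b,\epsilon_g)$, where $b$ is a conjunction of binary-valued rules of $\mathbf X_A$. Each rule may have its own noise term, and all noise terms are independent.

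**Conditioning on a derived variable.** Let $W$ be computed from a set $\mathbf S$ of features and from noise. It is understood that $\mathbf S$ contains no dummy input, that is, no feature that is unable to influence $W$. Since $W$ need not be a vertex of $G$, we must say what d-separation given $W$ means. Godon et al. leave this implicit, but the two cases of their proof rely on the following rules, with $W$ the vector of rule outputs:

- **(D1)** Given $W$, a feature outside $\mathbf S$ does not block a path on which it is a non-collider.
- **(D2)** Given $W$, a feature in $\mathbf S$ does not block a path on which it is a collider.

We use only these two rules. Both hold if d-separation given $W$ is read as d-separation given $\mathbf S$. They also hold if $W$ is added to $G$ as a child of $\mathbf S$. The first reading is the informative one, since under the second no derived variable blocks a path through a parent of $Y$.

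**Goal:** We want to conclude from invariance in the leaves that a conjunction uses all of $\mathbf X_A$ and none of $\mathbf X_C$.

### 2.2 Set Covering Machines

The Set Covering Machine (Marchand and Shawe-Taylor, 2002) builds a conjunction greedily, one rule at a time. Disjunctions are handled by negation. The invariant variant of Godon et al. (2023) accepts a rule only if the examples it rejects pass a test of independence between $Y$ and $E$. It stops when the remaining examples pass that test too.

A journal version has since appeared (Godon et al., 2026). We have not been able to consult it, so our comparisons concern the arXiv text, which contains the only proof we know.

### 2.3 Invariant Causal Prediction

Finding causes through invariance is the idea of Peters et al. (2016), extended to non-linear models by Heinze-Deml et al. (2018). The graphical step of our proof is known. A set that separates the label from the interventions contains every intervened parent and no intervened child (Gamella and Heinze-Deml, 2020, Lemmas 1 and 2), and the two paths that show this also appear in Godon et al. (2023). What we change is the conditioning variable.

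Section 4 also has precedents. Parviainen and Kaski (2017) show that faithfulness can be lost when variables are grouped, whereas we group values. Our genericity argument follows the polynomial method of Meek (1995) and the interpolation of mechanisms of Boeken et al. (2024). Their results concern conditioning on vertices and do not cover leaves. Refuting the invariance of a representation by constructing two environments is an idea used by Shi et al. (2021).

## 3 A Short Proof of the Construction Criteria

### 3.1 Tree-based representation

Consider a conjunction of rules $R_i=r_i(\mathbf X^\star,\epsilon_i)$, $i=1,\dots,d$, on features $\mathbf X^\star\subseteq\mathbf X$. Evaluate the rules in order and stop at the first zero. The leaf reached is

$$
L=\begin{cases}
i & \text{if } R_1=\dots=R_{i-1}=1 \text{ and } R_i=0 \quad\text{(the $i$-th negative leaf)},\\
d+1 & \text{if } R_1=\dots=R_d=1 \quad\text{(the positive leaf)}.
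\end{cases}
$$

Thus $L$ is a random variable computed from $\mathbf X^\star$ and noise.

**Theorem 3.1.** (Model construction criteria; Godon et al., 2023) *Let Assumptions 2.1–2.4 hold. Take any conjunction on $\mathbf X^\star$, with its rules in any order, and suppose that*

*(i) $Y\perp_P E\mid R_1=\dots=R_{i-1}=1,\ R_i=0$, for each $i\le d$, and*

*(ii) $Y\perp_P E\mid R_1=\dots=R_d=1$.*

*Then $\mathbf X_A\subseteq\mathbf X^\star$ and $\mathbf X_C\cap\mathbf X^\star=\emptyset$.*

*Proof.* The conditioning events in (i) and (ii) are the events $L=1,\dots,L=d+1$, so together these criteria say that $Y\perp_P E\mid L$. By Assumption 2.2, every path between $E$ and $Y$ is blocked given $L$. A parent $A\notin\mathbf X^\star$ would leave the path $E\to A\to Y$ open, by (D1). A child $C\in\mathbf X^\star$ would leave the path $E\to C\leftarrow Y$ open, by (D2). Hence neither exists. ∎

### 3.2 Comparison with the original proof

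The original proof applies faithfulness to $W=(R_1,\dots,R_d)$. This gives a dependence in one of up to $2^d$ cells, which must then be moved to one of the $d+1$ leaves. Taking $W=L$ makes the hypothesis of the theorem coincide with the premise of Assumption 2.2. The rule vertices, the choice of a cell, the transfer to a leaf and the distinction between negative and positive leaves all disappear.

The proof does not use Assumption 2.1, Assumption 2.4 or the shape of the tree. It therefore applies unchanged to the leaves of any decision tree.

## 4 Examining the Faithfulness Assumption

The proof above is complete and does not depend on this section. However, Assumption 2.2 is much stronger than *vertex faithfulness*, its usual version, in which $U,V,W$ are sets of vertices of $G$. We used one instance of it, namely $(U,V,W)=(Y,E,L)$. We now show that vertex faithfulness cannot replace this instance, and then that the resulting implication holds generically.

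### 4.1 Vertex faithfulness is not enough

**Proposition 4.1.** (Counterexample) *If Assumptions 2.1 and 2.2 are imposed only for sets of vertices, both conclusions of Theorem 3.1 can fail.*

*Proof.* Let $G$ be $E\to A\to Y\to C\leftarrow E$, with $E,A,Y$ binary and $C\in\{0,1,2\}$. The following table gives $45P$; all other outcomes have probability zero.

| $E$ | $A$ | $Y$ | $C=0$ | $C=1$ | $C=2$ |
|---|---|---|---|---|---|
| 0 | 0 | 0 | 2 | 0 | 1 |
| 0 | 0 | 1 | 1 | 1 | 1 |
| 0 | 1 | 1 | 1 | 1 | 1 |
| 1 | 0 | 0 | 3 | 3 | 3 |
| 1 | 0 | 1 | 1 | 4 | 4 |
| 1 | 1 | 1 | 2 | 8 | 8 |

Here $Y=A\vee\epsilon_g$ for a fair coin $\epsilon_g$, and the law of $C$ given $(E,A,Y)$ does not depend on $A$. So $P$ factorizes over $G$, is therefore Markov on its vertices, and satisfies Assumptions 2.3 and 2.4. Vertex faithfulness is verified in Appendix A.

Take the single rule $R_1=I[C\ge1]$. In both environments, $Y=1$ has probability $1/2$ in the negative leaf and $4/5$ in the positive leaf. Hence (i) and (ii) hold, although $\mathbf X^\star=\{C\}$ omits the parent and contains the child. ∎

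**The transfer step.** In the same model, take $R_1=A$ and $R_2=I[C=2]$. In the first leaf $Y=\epsilon_g$, and in the other two $Y=1$. So (i) and (ii) hold, although the conjunction uses the child $C$.

In the cell $(R_1,R_2)=(0,1)$, the probability of $Y=1$ is $1/2$ when $E=0$ and $4/7$ when $E=1$. The dependence given $(R_1,R_2)$ that the original proof derives is therefore present, yet it appears in no leaf. Faithfulness at $W=(R_1,\dots,R_d)$ thus does not suffice either.

### 4.2 A generic version without faithfulness

Fix $G$, the label equation $f$, a candidate conjunction and the law of $E$. Suppose that two environments, named $0$ and $1$, have positive probability. We let the *feature mechanisms* $K=(K_j)_j$ vary, where $K_j$ is the conditional law of the $j$-th feature given its parents. The distance between $K$ and $K'$ is the sum over $j$ of the supremum, over parent values, of the total variation distance between $K_j$ and $K'_j$.

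Let $\epsilon$ collect the noise of the label and of the candidate rules. It is independent of $E$ and of the noise of the features. The candidate rules may share noise with the true rules, but $\epsilon_g$ is independent of all rule noise. Write $L(\mathbf x,\epsilon)$ for the leaf reached at $\mathbf x$. We call the model *non-degenerate* if:

- **(a)** for each parent of $Y$, changing only that feature can change the law of $f(\mathbf x_A,\epsilon)$;
- **(b)** for each feature in $\mathbf X^\star$, changing only that feature can change the law of $L(\mathbf x,\epsilon)$;
- **(c)** each of $g(0,\epsilon_g)$ and $g(1,\epsilon_g)$ takes both values with positive probability.

Conditions (a) and (b) exclude dummy inputs. Condition (c) cannot be dropped, since the two-rule conjunction of Section 4.1 satisfies (i) and (ii) for every $K$.

**Proposition 4.2.** (Generic validity) *Consider a non-degenerate model satisfying Assumptions 2.3 and 2.4. If $\mathbf X_A\not\subseteq\mathbf X^\star$ or $\mathbf X_C\cap\mathbf X^\star\neq\emptyset$, then the set of $K$ for which (i) and (ii) hold is nowhere dense. If $E$ and the features take finitely many values, this set also has Lebesgue measure zero.*

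*Proof.* For a leaf $\ell$, put $p_e(y)=P(Y=y,L=\ell\mid E=e)$. Independence of $Y$ and $E$ in that leaf forces

$$
\Delta_\ell(K):=p_0(0)\,p_1(1)-p_0(1)\,p_1(0)=0 .
$$

We first find mechanisms $K^\circ$ and a leaf $\ell$ with $\Delta_\ell(K^\circ)\neq0$. Let

$$
m_{\mathbf x}(y,\ell)=\Pr\big[f(\mathbf x_A,\epsilon)=y,\ L(\mathbf x,\epsilon)=\ell\big].
$$

**Case 1: a parent $A$ is outside $\mathbf X^\star$.** By (a), there are $\mathbf x,\mathbf x'$ that differ only in $A$ and give different laws to the label. Choose $\ell$ with $m_{\mathbf x}(1,\ell)\ne m_{\mathbf x'}(1,\ell)$. The rules do not read $A$, so this leaf has the same probability $w$ at $\mathbf x$ and $\mathbf x'$, and necessarily $w>0$. Let $K^\circ$ set $\mathbf X=\mathbf x$, except that $A$ takes its value in $\mathbf x'$ when $E=1$. This uses only the edge $E\to A$, and gives

$$
\Delta_\ell(K^\circ)=w\,\big(m_{\mathbf x'}(1,\ell)-m_{\mathbf x}(1,\ell)\big)\neq0 .
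$$

**Case 2: a child $C$ is in $\mathbf X^\star$.** By (b), there are $\mathbf x,\mathbf x'$ that differ only in $C$ and have $m_{\mathbf x}\ne m_{\mathbf x'}$. Both are probability vectors, so $m_{\mathbf x}(y,\ell)>m_{\mathbf x'}(y,\ell)$ for some $(y,\ell)$. By (c), we also have $m_{\mathbf x}(1-y,\ell)>0$. Let $K^\circ$ set $\mathbf X=\mathbf x$, except that $C$ takes its value in $\mathbf x'$ when $E=1$ and $Y=y$. This uses only the edges $E\to C\leftarrow Y$, and gives

$$
|\Delta_\ell(K^\circ)|=m_{\mathbf x}(1-y,\ell)\,\big(m_{\mathbf x}(y,\ell)-m_{\mathbf x'}(y,\ell)\big)>0 .
$$

Each $p_e(y)$ is linear in each $K_j$ separately, and is $1$-Lipschitz in $K$. Hence the zero set of $\Delta_\ell$ is closed. For any $K$, the function $t\mapsto\Delta_\ell\big((1-t)K+tK^\circ\big)$ is a polynomial that is nonzero at $t=1$, so it is nonzero for all small $t>0$. The zero set therefore has empty interior.

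In the finite case, $\Delta_\ell$ is a nonzero polynomial in the free entries of the conditional probability tables. The zero set of a nonzero real polynomial has Lebesgue measure zero (Okamoto, 1973). ∎

By contrast, the true conjunction satisfies (i) and (ii) for every $K$, because there $Y=g(I[L=d+1],\epsilon_g)$ with $\epsilon_g$ independent of $(L,E)$. Note also that deterministic rules induce only finitely many partitions of a finite feature space. In that case, a single null set serves all non-degenerate conjunctions, including one selected from data.

## 5 Conclusion

The construction criteria of Godon et al. amount to the single statement $Y\perp_P E\mid L$. Their theorem then follows from one application of their faithfulness assumption and two paths of length two. The assumption must be allowed to cover the leaf variable, as its wording does, because the theorem is false under vertex faithfulness alone. For non-degenerate models, the theorem holds without faithfulness outside a negligible set of feature mechanisms. These results concern exact independence, and leave aside both finite-sample testing and whether the greedy search finds an invariant conjunction.

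## Appendix A: Vertex Faithfulness of the Counterexample

Two d-connected sets contain a d-connected pair, and dependence of that pair implies dependence of the sets. It therefore suffices to check pairs of vertices. In $G$, the only pairwise d-separations are $E\perp_G Y\mid A$ and $A\perp_G C\mid\{E,Y\}$.

Let $D=I[C=2]$; any dependence involving $D$ implies the same dependence involving $C$. For each pair below, we restrict the counts of Proposition 4.1 to a conditioning event and report the determinant $n_{00}n_{11}-n_{01}n_{10}$ of the resulting $2\times2$ table. A nonzero determinant proves conditional dependence.

| Pair | Event 1 | Event 2 | Given neither | Given event 1 | Given event 2 | Given both |
|---|---|---|---|---|---|---|
| $E,A$ | $Y=1$ | $C=2$ | 54 | 27 | 9 | 4 |
| $A,Y$ | $E=1$ | $C=2$ | 252 | 162 | 36 | 24 |
| $Y,D$ | $E=1$ | $A=0$ | 36 | 27 | 12 | 9 |
| $E,D$ | $A=0$ | $Y=1$ | 27 | 6 | 18 | 3 |
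| $E,Y$ | $A=0$ | $C=2$ | 27 | **0** | 6 | 1 |
| $A,D$ | $E=1$ | $Y=1$ | 27 | 18 | 3 | **0** |

The only zeros correspond to the two d-separations, so $P$ is vertex-faithful to $G$.
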